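\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}

\newcommand{\ncgmf}{\textsc{nc-gmf}}
\newcommand{\ftp}{\textsc{ftp}}
\newcommand{\RBF}{\textsc{rbf}}
\newcommand{\MRBF}{\textsc{mrbf}}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_\Gamma}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\title{An Efficient Approximation Scheme for the FTP Schedulability of Non-Cyclic Generalized Multiframe and Digraph Tasks on One Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper studies Fixed Task Priority (\ftp) scheduling, on one preemptive processor, of the Non-Cyclic Generalized Multiframe (\ncgmf) tasks of Moyo et al.~\cite{moyo} and of the more general Digraph tasks of Stigge et al.~\cite{digraph}. Berten and Goossens~\cite{BG} gave a sufficient pseudo-polynomial test for \ncgmf{} tasks, in which each higher priority task is replaced by its maximum request bound function (\MRBF). They asked for a bound on its pessimism, for a polynomial approximation scheme, and for an extension to Digraph tasks.

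Pessimism is measured as follows. A test has \emph{speedup factor} $\sigma$ if every task set it accepts is schedulable at speed $1$, and it accepts every task set which is schedulable, with the same priorities, at speed $1/\sigma$. Guan et al.~\cite{guan} proved that, for Digraph tasks, the \MRBF{} test has speedup factor exactly $2$. They also gave a finer pseudo-polynomial test, whose factor tends to $2$ as the number of tasks grows. Peng and Zeng~\cite{peng} extended these analyses to arbitrary deadlines, and Chen et al.~\cite{k2q} derived polynomial sufficient tests for multiframe tasks. Stigge and Yi gave an exact test with exponential worst case~\cite{refine}, and proved strong coNP-hardness for \emph{cyclic} multiframe tasks, hence for Digraph tasks~\cite{hard}. Approximation schemes are known for sporadic tasks~\cite{FB} and, with dynamic priorities, for conditional tasks~\cite{CET}. To our knowledge, no \ftp{} test with a constant speedup factor below $2$ was known for \ncgmf{} or Digraph tasks, even in pseudo-polynomial time.

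Formally, we are given $M$ tasks $\tau_1,\dots,\tau_M$. A Digraph task $\tau_j$ is a directed graph $(V_j,E_j)$, loops being allowed. Each vertex $v$, or \emph{configuration}, has an execution requirement $C(v)$ and a relative deadline $D(v)$, and each edge $(u,v)$ has a minimum separation $T(u,v)$. These parameters are positive integers written in binary, and $b$ denotes the length of the input. Deadlines are \emph{constrained} if $D(u)\le T(u,v)$ on every edge; unless stated otherwise, they are arbitrary. An \ncgmf{} task is the special case where all edges and loops are present and $T(u,v)=T(u)$ depends only on $u$. Its deadlines are \emph{implicit} if $D(u)=T(u)$ for all $u$.

At run-time a task follows a path of its graph, which may start anywhere and may repeat vertices. It releases one job at each vertex visited, and consecutive releases are at least the separation of the edge apart. If $j<i$, then $\tau_j$ has priority over $\tau_i$, and the jobs of one task are served in order of release. A processor of speed $s$ executes $s$ units of work per time unit. Task $\tau_i$ \emph{can miss at speed $s$} if one of its jobs completes after its deadline in some such run, and the task set is \emph{schedulable} if no task can miss. The lower bounds on first release times used in~\cite{BG} play no role, since a whole run can be postponed.

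\medskip
\noindent\textbf{This research.} We bring the speedup factor from $2$ down to $1+\eps$, and the running time from pseudo-polynomial down to polynomial for each fixed $\eps$. There are two results.
(i) For every $\eps\in(0,1]$, we give a deterministic \ftp{} test for Digraph tasks with arbitrary deadlines which has speedup factor $1+\eps$ and runs in time
$$2^{O(\eps^{-1}\log^2(2/\eps))}\cdot b^{O(1)}$$
(Theorem~\ref{thm:main}). The exponent of $b$ does not depend on $\eps$, and no bound on the utilization is assumed.
(ii) Under the Exponential Time Hypothesis (ETH), time $2^{o(1/\eps)}\cdot b^{O(1)}$ is impossible, so the exponent in (i) is optimal up to the factor $\log^2(2/\eps)$. This holds already for implicit deadline \ncgmf{} tasks with at most three configurations each, and exact schedulability is strongly coNP-hard for these tasks (Theorem~\ref{thm:lower}).

\section{Critical Instant}

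We fix a task $\tau_i$. We first recall the exact description of its deadline misses, and then show that this description tolerates an additive error.

\begin{definition}
A \emph{scenario} $\Sc_j$ of $\tau_j$ is a finite, possibly empty, path $v_1,\dots,v_n$ together with release times such that $a_1\ge0$ and $a_{k+1}\ge a_k+T(v_k,v_{k+1})$. It is \emph{dense} if all these inequalities are equalities. A scenario of a set of tasks consists of one scenario per task, and a \emph{level-$i$ scenario} is a scenario of $\{\tau_1,\dots,\tau_i\}$. The \emph{request bound function} $\RBF_\Sc(t)$ is the total execution requirement of the jobs which $\Sc$ releases in $[0,t)$.
\end{definition}

Finite scenarios suffice, because a deadline miss involves finitely many jobs. The function $\RBF_\Sc$ is a non-decreasing, left-continuous step function with $\RBF_\Sc(0)=0$.

\begin{definition}
Let $H>0$ be a \emph{horizon}. A scenario of $\tau_i$ is \emph{admissible} if it is non-empty and its last job has absolute deadline at most $H$. For $j<i$, every scenario of $\tau_j$ is admissible. A scenario of a set of tasks is admissible if all its components are. A \emph{witness} of speed $s$ and horizon $H$ is an admissible level-$i$ scenario $\Sc$ such that
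$$\RBF_\Sc(t)>st\qquad\forall t\in(0,H].$$
\end{definition}

The next property is the usual busy period argument (compare \cite{BG,refine,peng}). We prove it in the form we need.

\begin{property}\label{prop:exact}
Task $\tau_i$ can miss at speed $s$ if and only if there is a witness of speed $s$. The witness can be taken dense. If the deadlines of $\tau_i$ are constrained, we may further require that $\Sc_i$ is a single job $v$ and that $H=D(v)$.
\end{property}

\begin{proof}
Run a witness $\Sc$, and let $J$ be the last job of $\Sc_i$. All other jobs of $\Sc$ have priority over $J$. Hence, when $J$ completes at time $f>0$, every job released before $f$ is complete, and $\RBF_\Sc(f)\le sf$. So $f>H$, and $J$ misses its deadline.

Conversely, let a job $J$ of $\tau_i$, released at $r$, miss its absolute deadline $r'$. Keep only $J$ and the jobs with priority over $J$ released before $r'$. Call $t\ge0$ idle if all these jobs released strictly before $t$ are complete at $t$. The idle instants form a closed set containing $0$; let $r_0$ be the last one in $[0,r]$. No instant of $(r_0,r']$ is idle. So for each $t$ in this interval, the processor has been executing jobs released in $[r_0,t)$ ever since $r_0$, and has not finished them. Their work thus exceeds $s(t-r_0)$. Deleting the jobs released before $r_0$ and moving the origin to $r_0$ gives a witness with $H=r'-r_0$.

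Making a scenario dense only advances releases, and so preserves a witness. Finally, let $v$ be the first job of $\Sc_i$ in a dense witness. With constrained deadlines, no other job of $\Sc_i$ is released before $D(v)$, and $D(v)\le H$. We can delete these other jobs and take $D(v)$ as the horizon.
\end{proof}

In particular, a task which can miss at some speed can miss at all lower speeds. Also, only the set of higher priority tasks matters, and enlarging this set cannot prevent a miss.

A witness keeps the processor busy at every time scale between $1$ and $H$, and the number of scales grows with the input. The following theorem allows us to ignore the small scales. If a scenario satisfies the inequality up to an additive error, then a true critical instant, for a slightly lower speed, occurs near its beginning. We find it by restarting at a minimum, as in the classical cycle lemma~\cite{DM}.

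\begin{theorem}\label{thm:shift}
Let $\alpha\ge0$, $\beta>0$ and $\alpha+2\beta<1$. If an admissible level-$i$ scenario $\Sc$ satisfies
$$\RBF_\Sc(t)\ge(1-\alpha)t-\beta^2H\qquad\forall t\in[0,H],$$
then $\tau_i$ can miss at speed $1-\alpha-2\beta$.
\end{theorem}

\begin{proof}
Let $s=1-\alpha-\beta$ and $\varphi(t)=\RBF_\Sc(t)-st$. This function is lower semicontinuous, so it has a largest minimizer $t^*$ on $[0,H]$. From
$$\beta t^*-\beta^2H\le\varphi(t^*)\le\varphi(0)=0$$
we get $t^*\le\beta H$. By the choice of $t^*$,
\begin{equation}\label{eq:suffix}
\RBF_\Sc(t)-\RBF_\Sc(t^*)>s(t-t^*)\qquad\forall t\in(t^*,H].
\end{equation}
Delete all jobs released before $t^*$, and advance the others by $t^*$. A suffix of a path is a path, so the result is a scenario. If the last job of $\Sc_i$ was deleted, then $\tau_i$ has no job left, and we put this one job back with release time $0$. Call the result $\Sc'$. In both cases the last job of $\tau_i$ is released no later than in $\Sc$, so $\Sc'$ is admissible.

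By~\eqref{eq:suffix}, $\RBF_{\Sc'}(t)>st$ for $0<t\le H-t^*$. For $H-t^*<t\le H$,
$$\RBF_{\Sc'}(t)\ge\RBF_{\Sc'}(H-t^*)>s(H-t^*)\ge s(1-\beta)t.$$
Thus $\Sc'$ is a witness of speed $s(1-\beta)\ge1-\alpha-2\beta$.
\end{proof}

We also need to bound the horizon. The \emph{utilization} $U_j$ of $\tau_j$ is the largest ratio of total execution requirement to total separation over the simple cycles of its graph, or $0$ if there is no cycle. Such a maximum ratio can be computed exactly in polynomial time~\cite{megiddo}. For an \ncgmf{} task it equals $\max_v C(v)/T(v)$. Let
$$U\equals\sum_{j\le i}U_j,\qquad K\equals\sum_{j\le i}\sum_{v\in V_j}C(v).$$

\begin{property}\label{prop:horizon}
If $U<1$, the horizon of any witness of speed $1$ satisfies $1\le H<K/(1-U)$. If $U\ge1$, then $\tau_i$ can miss at every speed $s\in(0,1)$.
\end{property}

\begin{proof}
The jobs released by $\tau_j$ before $t$ form a path of total separation at most $t$. This path decomposes into simple cycles and one simple path, so its jobs require at most $U_jt+\sum_{v\in V_j}C(v)$. For a witness of speed $1$ we obtain $H<UH+K$, and admissibility gives $H\ge1$.

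Now let $U\ge1$, let $D^{\max}$ be the largest relative deadline of $\tau_i$, and put $\beta=(1-s)/2$ and $H=(D^{\max}+K)/\beta^2$. Each $\tau_j$ with $j\le i$ and $U_j>0$ densely repeats a simple cycle of ratio $U_j$, releasing jobs up to time $H-D^{\max}$. If $U_i=0$, then $\tau_i$ releases one job at time $0$. This scenario $\Sc$ is admissible. For $t\in[0,H]$ put $t'=\min\{t,H-D^{\max}\}$. Counting the cycles completed by time $t'$ gives
$$\RBF_\Sc(t)\ge Ut'-K\ge t-D^{\max}-K=t-\beta^2H.$$
Theorem~\ref{thm:shift} applies with $\alpha=0$.
\end{proof}

\section{Schedulability Test}

\subsection{Request Vectors}

Fix $\eps\in(0,1]$ and put $\delta\equals1/\lceil16/\eps\rceil$. Let $d$ be the smallest integer with $(1+\delta)^d\ge1+1/\delta$, so that $d=\Theta(\delta^{-1}\log\delta^{-1})$. Given a horizon $H\ge1$, we observe scenarios only at the instants
$$t_k\equals\min\bigl\{H,\ \delta H\bigl((1+\delta)^k-1\bigr)\bigr\},\qquad k=0,\dots,d.$$
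Their number depends only on $\eps$. They satisfy $0=t_0<t_1<\dots<t_d=H$ and
\begin{equation}\label{eq:grid}
t_k\le(1+\delta)t_{k-1}+\delta^2H\qquad(1\le k\le d).
\end{equation}

\begin{definition}
The \emph{request vector} of a scenario $\Sc$ is $y=(y_1,\dots,y_d)$, where $y_k$ is the work released in $[t_{k-1},t_k)$. We say that $\Sc$ \emph{supports} a non-negative vector $x$ if
$$x_1+\dots+x_k\le\RBF_\Sc(t_k)\qquad\forall k\in\{1,\dots,d\}.$$
\end{definition}

\subsection{Covers}

The function $\MRBF_j(t)=\max_{\Sc_j}\RBF_{\Sc_j}(t)$ of~\cite{BG} may draw on a different scenario at each instant. We keep instead a set of vectors, each of which comes from a single scenario.

\begin{definition}
A \emph{cover} for the horizon $H$ is a finite set $X$ of non-negative vectors such that:
\begin{itemize}
\item[(C1)] each $x\in X$ is supported by an admissible level-$i$ scenario;
\item[(C2)] for each dense admissible level-$i$ scenario, with request vector $y$, some $x\in X$ satisfies
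$$x_k\ge\frac{\min\{y_k,H\}}{(1+\delta)^2}-\frac{\delta^2H}{d}\qquad\forall k\in\{1,\dots,d\}.$$
\end{itemize}
\end{definition}

Covers are computed in Section~\ref{sec:algo}. We first state the test. When $U<1$, let $\Hc$ be the set of powers $(1+\delta)^n$, $n=0,1,\dots$, which are at most $(1+\delta)K/(1-U)$, and let $X_H$ be any cover for $H\in\Hc$.

\begin{definition}
Task $\tau_i$ \emph{passes} if $U<1$ and, for every $H\in\Hc$ and every $x\in X_H$, there is a $k\in\{1,\dots,d\}$ with
\begin{equation}\label{eq:test}
x_1+\dots+x_k<\frac{t_k}{(1+\delta)^3}-\delta^2H.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:sufficient}
If $\tau_i$ passes, then it cannot miss at speed $1$.
\end{theorem}

\begin{proof}
Suppose that $U<1$ and that $\tau_i$ can miss at speed $1$. Take a dense witness $\Sc$, with horizon $H_0$. By Property~\ref{prop:horizon}, some $H\in\Hc$ satisfies $H_0\le H\le(1+\delta)H_0$. Then $\Sc$ is admissible for $H$, and $\RBF_\Sc(t)\ge\min\{t,H_0\}\ge t/(1+\delta)$ on $[0,H]$. Its request vector therefore satisfies, for every $k$,
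$$\sum_{l\le k}\min\{y_l,H\}\ge\min\{\RBF_\Sc(t_k),H\}\ge\frac{t_k}{1+\delta}.$$
Summing the inequalities of (C2), we find a vector of $X_H$ which violates~\eqref{eq:test} for every $k$. So $\tau_i$ does not pass.
\end{proof}

\subsection{Pessimism}

The factor $2$ which Guan et al.~\cite{guan} found for the \MRBF{} test is already reached on \ncgmf{} tasks. For $n\ge2$, let $\tau_1$ have the configurations $(C,T)=(n-1,n)$ and $(n^2-1,n^2)$, let $\tau_2$ have the single configuration $(1,n^2)$, and let the deadlines be implicit. In any dense scenario, the first job of $\tau_2$ completes by the second release of $\tau_1$, so the set is schedulable at speed $1$. However, for integers $0\le k<n$ and $kn<t\le(k+1)n$,
$$\frac{1+\MRBF_1(t)}{t}\ge\frac{k(n-1)+n^2}{(k+1)n}>2-\frac2n .$$
The \MRBF{} test thus rejects this set even at speed $2-2/n$, and so does the same test with any upper approximation of \MRBF. Covers avoid this loss.

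\begin{theorem}\label{thm:pessimism}
If $\tau_i$ does not pass, then it can miss at speed $1/(1+\eps)$.
\end{theorem}

\begin{proof}
If $U\ge1$, this is Property~\ref{prop:horizon}. Otherwise, for some $H\in\Hc$, a vector of $X_H$ violates~\eqref{eq:test} for every $k$. By (C1), an admissible level-$i$ scenario $\Sc$ satisfies
$$\RBF_\Sc(t_k)\ge\frac{t_k}{(1+\delta)^3}-\delta^2H$$
for $1\le k\le d$, and trivially also for $k=0$. For $t\in[t_{k-1},t_k]$, inequality~\eqref{eq:grid} gives
$$\RBF_\Sc(t)\ge\RBF_\Sc(t_{k-1})\ge\frac{t-\delta^2H}{(1+\delta)^4}-\delta^2H\ge(1-4\delta)t-(2\delta)^2H.$$
By Theorem~\ref{thm:shift} with $\alpha=4\delta$ and $\beta=2\delta$, task $\tau_i$ can miss at speed $1-8\delta$. Finally, $1-8\delta\ge1-\eps/2\ge1/(1+\eps)$.
\end{proof}

\subsection{Algorithm}\label{sec:algo}

We fix $H\in\Hc$ and build a cover in three steps: we summarize the paths of each graph, we list vectors for each task, and we add up the tasks. The rounding techniques are standard in approximation schemes for knapsack and bicriteria path problems~\cite{IK,hansen,chan}.

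\paragraph{Paths.} Add to the graph of $\tau_j$ a vertex $o$, with an edge of separation $0$ from $o$ to every original vertex. The \emph{length} of a path is the sum of its separations. Its \emph{work} is the sum of $C(v)$ over the edges $(u,v)$ it traverses. Both are additive under concatenation, and both are zero for a path with no edge. The paths starting at $o$ are exactly the dense scenarios of $\tau_j$, and the length of such a path is the release time of its last job, if it has one. A path may have exponentially many edges before time $H$, so we use repeated doubling.

\begin{property}\label{prop:paths}
In time polynomial in $b$, $1/\delta$ and $\log H$, we can compute, for all vertices $u,v$, a set $\Pc(u,v)$ of pairs (length, work) of paths from $u$ to $v$ with the following guarantee. If a path from $u$ to $v$ has at most $\lceil H\rceil$ edges, length $\ell$ and work $w$, then some $(\ell',w')\in\Pc(u,v)$ has $\ell'\le\ell$ and $w'\ge w/(1+\delta)$.
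\end{property}

\begin{proof}
Let $\rho=\lceil\log_2H\rceil+1$ and $\gamma=\delta/(2\rho)$. Divide the possible works into the classes $\{0\}$ and $[(1+\gamma)^n,(1+\gamma)^{n+1})$, $n\ge0$. Let $\Pc_0(u,v)$ contain the pairs of the paths from $u$ to $v$ with at most one edge. To obtain $\Pc_{r+1}(u,v)$, form all sums of a pair of $\Pc_r(u,z)$ and a pair of $\Pc_r(z,v)$, over all vertices $z$, and keep one sum of minimum length in each class that occurs.

Every pair kept in $\Pc_r$ belongs to a path with at most $2^r$ edges. Conversely, every path with at most $2^r$ edges, length $\ell$ and work $w$ is matched in $\Pc_r$ by a pair with $\ell'\le\ell$ and $w'\ge w/(1+\gamma)^r$. This follows by induction: split the path into two halves, add the pairs matching them, and take the representative of the class of the sum.

We set $\Pc=\Pc_\rho$, noting that $2^\rho\ge\lceil H\rceil$ and $(1+\gamma)^\rho\le e^{\delta/2}\le1+\delta$. All works are at most $2^\rho K$, so only $O((\rho+\log K)/\gamma)$ classes occur, which gives the time bound.
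\end{proof}

\paragraph{One task.} Put
$$g\equals\lceil\log_2i\rceil,\qquad\eta\equals\frac{\delta}{2(g+1)},\qquad\mu\equals\frac{\delta^2H}{2id}.$$
Let $\Gamma$ consist of $0$ and of the numbers $\mu(1+\eta)^n$, $n=0,1,\dots$, which are at most $H$. For $z\ge0$, let $\rd{z}$ be the largest element of $\Gamma$ not exceeding $z$; vectors are rounded coordinate by coordinate. Considering the cases $z<\mu$, $\mu\le z\le H$ and $z>H$, we see that
\begin{equation}\label{eq:round}
\frac{\min\{z,H\}}{1+\eta}-\mu\le\rd{z}\le z.
\end{equation}
For each $x\in\Gamma^d$, we look for a scenario of $\tau_j$ which supports $x$. Let $\theta_0(o)=0$ and $\theta_0(v)=\infty$ for $v\ne o$. For $k=1,\dots,d$, let
\begin{equation}\label{eq:dp}
\theta_k(v)=\min\bigl\{\theta_{k-1}(u)+\ell\ :\ (\ell,w)\in\Pc(u,v),\ w\ge x_k,\ \theta_{k-1}(u)+\ell<t_k\bigr\},
\end{equation}
where $u$ ranges over all vertices and $\min\emptyset=\infty$. If $j<i$, we put $x$ in the set $Y_j$ when some $\theta_d(v)$ is finite. If $j=i$, we do so when $\theta_d(v)+D(v)\le H$ for some $v\ne o$.

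\begin{property}\label{prop:single}
Each vector of $Y_j$ is supported by an admissible scenario of $\tau_j$. If $y$ is the request vector of a dense admissible scenario of $\tau_j$, then $\rd{y/(1+\delta)}\in Y_j$.
\end{property}

\begin{proof}
Let $x\in Y_j$. Tracing~\eqref{eq:dp} backwards gives $d$ paths whose concatenation starts at $o$, and is thus a dense scenario. Its first $k$ pieces have work at least $x_1+\dots+x_k$ and length less than $t_k$, so it supports $x$. For $j=i$, its last job has deadline $\theta_d(v)+D(v)\le H$.

Conversely, take a dense admissible scenario and discard the jobs released at or after $H$; for $j=i$ there are none. At most $\lceil H\rceil$ jobs remain. Let $u_k$ and $r_k$ be the vertex and the release time of the last job released before $t_k$, with $u_k=o$ and $r_k=0$ if there is no such job. The piece of the scenario from $u_{k-1}$ to $u_k$ has length $r_k-r_{k-1}$ and work $y_k$. For $x=\rd{y/(1+\delta)}$, Property~\ref{prop:paths} provides a pair of $\Pc(u_{k-1},u_k)$ with $\ell\le r_k-r_{k-1}$ and $w\ge x_k$. Since $r_k<t_k$ for $k\ge1$, induction gives $\theta_k(u_k)\le r_k$. Hence $\theta_d(u_d)$ is finite, and for $j=i$ we have $\theta_d(u_d)+D(u_d)\le H$.
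\end{proof}

\paragraph{Several tasks.} Algorithm~\ref{alg:cover} adds the sets $Y_j$ along a balanced tree. Each vector is then rounded only $O(\log 2i)$ times, which is why $\Gamma$ can be so small.

\begin{algorithm}[ht]
\caption{Computing a cover $X_H$}\label{alg:cover}
\KwData{$\tau_1,\dots,\tau_i$, $H$, $\delta$}
Build a binary tree of height $g$ with leaves $1,\dots,i$, in which every internal node has two children\;
\For{$j=1,\dots,i$}{
  Compute the sets $\Pc(u,v)$ of $\tau_j$\;
  Compute $Y_j$ by running~\eqref{eq:dp} for each $x\in\Gamma^d$, and store it at leaf $j$\;
}
\ForEach{internal node, from the leaves to the root}{
  Let $X'$ and $X''$ be the sets stored at its children\;
  Store $\{\rd{x'+x''}: x'\in X',\ x''\in X''\}$ at the node\;
}
\Return the set stored at the root\;
\end{algorithm}

\begin{property}\label{prop:cover}
Algorithm~\ref{alg:cover} returns a cover.
\end{property}

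\begin{proof}
If scenarios of disjoint sets of tasks support $x'$ and $x''$, then together they support $\rd{x'+x''}$. With Property~\ref{prop:single}, this proves (C1).

For (C2), consider a node of height at most $q$ with $n$ leaves below it, and a dense admissible scenario of these $n$ tasks, with request vector $y$. We claim that some $x$ stored at the node satisfies
\begin{equation}\label{eq:invariant}
x_k\ge\frac{\min\{y_k,H\}}{(1+\delta)(1+\eta)^{q+1}}-(2n-1)\mu\qquad\forall k.
\end{equation}
At a leaf, this follows from Property~\ref{prop:single} and~\eqref{eq:round}. At an internal node, write $y=y'+y''$ according to the two children, and take $x'$ and $x''$ by induction. As $\min\{y'_k,H\}+\min\{y''_k,H\}\ge\min\{y_k,H\}$, we have
$$x'_k+x''_k\ge\frac{\min\{y_k,H\}}{(1+\delta)(1+\eta)^{q}}-(2n-2)\mu.$$
The right-hand side is at most $H$, so it is also a lower bound on $\min\{x'_k+x''_k,H\}$. By~\eqref{eq:round}, the vector $\rd{x'+x''}$ satisfies~\eqref{eq:invariant}. At the root, $(1+\eta)^{g+1}\le e^{\delta/2}\le1+\delta$ and $(2i-1)\mu\le\delta^2H/d$, which gives (C2).
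\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, the \ftp{} schedulability of Digraph tasks with arbitrary deadlines on one preemptive processor, and in particular that of \ncgmf{} tasks, has a deterministic test with speedup factor $1+\eps$ and running time
$$2^{O(\eps^{-1}\log^2(2/\eps))}\cdot b^{O(1)}.$$
Moreover, given a task set which some priority order schedules at speed $1/(1+\eps)$, we can compute within the same time bound an order which schedules it at speed $1$.
\end{theorem}

\begin{proof}
We accept if every task passes. The speedup factor follows from Theorems~\ref{thm:sufficient} and~\ref{thm:pessimism} and Property~\ref{prop:cover}.

The number $U$ is a sum of at most $M$ fractions of polynomial size. So when $U<1$, the logarithm of $K/(1-U)$ is polynomial in $b$. Hence $|\Hc|$, and the bit lengths of all the rational numbers used, are polynomial in $b$ and $1/\delta$. Every set stored in the tree is a subset of $\Gamma^d$, so the total time is $|\Gamma|^{2d}(b/\delta)^{O(1)}$. For an absolute integer constant $c$,
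$$|\Gamma|\le2+\frac{\ln(2id/\delta^2)}{\ln(1+\eta)}\le\Bigl(\frac{\ln2M}{\delta}\Bigr)^{c}.$$
The inequality $z^n\le n!\,e^z$, with $z=\ln2M$ and $n=2cd$, yields
$$|\Gamma|^{2d}\le\delta^{-2cd}\,(2cd)!\cdot2M=2^{O(d\log d)}M.$$
Since $d\log d=O(\eps^{-1}\log^2(2/\eps))$, the time bound follows.

For the second statement we use Audsley's procedure~\cite{audsley}. Among the tasks which have no priority yet, find one which passes when all the others are placed above it, and give it the lowest free priority. Such a task always exists. Indeed, take the remaining task which is lowest in the order assumed to exist. It cannot miss at speed $1/(1+\eps)$ below the other remaining tasks, so it passes by Theorem~\ref{thm:pessimism}. The procedure tests $O(M^2)$ candidates, and the final order is schedulable by Theorem~\ref{thm:sufficient}.
\end{proof}

\subsection{Bounding the Running Time from Below}

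We now show that an exponential dependence on $1/\eps$ is needed, already in the model of~\cite{BG}. The hardness of cyclic tasks~\cite{hard} does not carry over directly, because an \ncgmf{} task may use its configurations in any order. We use the following theorem of Impagliazzo, Paturi and Zane~\cite{IPZ}: under ETH, the satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

The reduction goes through a balancing problem. Garg and Tamassia~\cite{GT} obtained a related flow problem from not-all-equal satisfiability; here we need the total weight to be linear in $m$.

\begin{definition}
A \emph{table} is a finite set of items, each with a positive integer weight, a row and a column, such that every row and every column has positive even weight. Several items may share a cell. A \emph{halving} is a set of items which contains exactly half the weight of each row and of each column.
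\end{definition}

\begin{property}\label{prop:halving}
From a 3-CNF formula with $m$ clauses, we can build in polynomial time a table of total weight $O(m)$ which has a halving if and only if the formula is satisfiable.
\end{property}

\begin{proof}
We start with the textbook reduction to triples of variables, each of which must contain both truth values. Take one new variable $z$, and replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by the triples $(\lambda_1,\lambda_2,y)$ and $(\neg y,\lambda_3,z)$, with a new variable $y$. Complementing a solution gives a solution, so $z$ may be assumed false. A suitable $y$ then exists exactly when the clause is true. Next, treat each negated variable $\neg x$ as a variable of its own, and add the triple $(x,x,\neg x)$. We obtain $n=O(m)$ triples without negations.

Create one row per variable that occurs, one column per triple, one special row and one special column. The items are the following:
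\begin{itemize}
\item for each occurrence of a variable in a triple, an item of weight $1$ in their row and column;
\item for each variable with $k$ occurrences, an item of weight $k$ in its row and the special column;
\item for each triple, an item of weight $1$ in its column and the special row.
\end{itemize}
The table consists of two copies of this construction which share only the special row and the special column. All rows and columns have even weight, and the total weight is $14n$.

In the row of a variable, a halving contains either all the occurrence items or none. Call the variable true if, in the first copy, it contains all of them. The halving contains two of the four items in the column of a triple, so one or two occurrences in this triple are true, as required.

Conversely, given a solution, select in the first copy the true occurrences, the items of the special column belonging to false variables, and the items of the special row belonging to triples with exactly one true occurrence. Select the complementary items in the second copy. This halves every ordinary row and column. It also halves the special ones, since exactly one copy of each item is selected.
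\end{proof}

Consider a table with rows $1,\dots,P$, columns $1,\dots,Q$ and total weight $2h$. Let $A_p$ be half the total weight of the rows before $p$, and $B_q$ half the total weight of the columns before $q$. These are integers, with
$$0=A_1<\dots<A_{P+1}=h,\qquad 0=B_1<\dots<B_{Q+1}=h.$$
We build the following \ncgmf{} tasks, with implicit deadlines. Configurations are written $(C,T)$.
\begin{itemize}
\item The highest priorities go, in any order, to the \emph{item tasks}. The task of an item of weight $w$, row $p$ and column $q$ has three configurations:
\begin{align*}
\text{early}&=(w,\ 15h+3A_p),\\
\text{late}&=(2w,\ 18h+3A_p),\\
\text{large}&=(3w,\ 24h+3B_q-3A_p).
\end{align*}
\item Next comes the \emph{bridge task}, with $\text{short}=(4h,21h)$ and $\text{long}=(18h,45h)$.
\item The \emph{last task} has the single configuration $(8h+1,45h)$.
\end{itemize}
The separation of a large job exceeds $21h$. An item task thus has utilization at most $w/(7h)$, and the total utilization is at most $\frac27+\frac25+\frac15<0.9$. All separations are at least $15h$, so the item tasks together request at most $6h$ in $[0,15h)$ and at most $18h$ in $[0,45h)$.

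\begin{property}\label{prop:yes}
If the table has a halving, then the last task can miss at every speed $s<1+1/(45h)$.
\end{property}

\begin{proof}
Let the items of the halving follow the dense scenario (early, large, large), and the other items (late, large, large). Let the bridge follow the dense scenario (short, long), and let the last task release one job at time $0$. The work released at time $0$ is $h+2h+4h+(8h+1)=15h+1$. The other releases are, in chronological order:
\begin{center}
\begin{tabular}{lll}
instant & released by & work\\\hline
$15h+3A_p$, $1\le p\le P$ & selected items of row $p$ & $3(A_{p+1}-A_p)$\\
$18h+3A_p$, $1\le p\le P$ & other items of row $p$ & $3(A_{p+1}-A_p)$\\
$21h$ & bridge & $18h$\\
$39h+3B_q$, $1\le q\le Q$ & selected items of column $q$ & $3(B_{q+1}-B_q)$\\
$42h+3B_q$, $1\le q\le Q$ & other items of column $q$ & $3(B_{q+1}-B_q)$
\end{tabular}
\end{center}
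At each of these instants, the work released equals the distance to the next instant, or to $45h$ for the final one. So $\RBF(t)\ge t+1>st$ on $(0,45h]$, and we have a witness.
\end{proof}

\begin{property}\label{prop:no}
If the task set is not schedulable at speed $1$, then the table has a halving.
\end{property}

\begin{proof}
By Property~\ref{prop:exact}, some task has a dense witness in which it releases a single job, the horizon being the deadline of this job. For an item task the witness inequality fails at $t=6h$. For a short job of the bridge it fails at $t=10h$, and for a long job at $t=36h$. So the witness belongs to the last task, and $H=45h$. Extend the scenarios of all the other tasks densely beyond $45h$. By integrality, $\RBF(t)\ge t+1$ for all integers $1\le t\le45h$.

\emph{The bridge.} If it starts with a long job, then $\RBF(45h)\le18h+18h+8h+1\le45h$. If it starts with two short jobs, then $\RBF(42h)\le18h+8h+8h+1\le42h$. Both are impossible, so it starts with (short, long). Let $R(t)$ be the total request of the item tasks in $[0,t)$. Subtracting the requests of the two other tasks, we get for integers $t$
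\begin{equation}\label{eq:need}
R(t)\ge\begin{cases}t-12h&\text{if }0<t\le21h,\\ t-30h&\text{if }21h<t\le45h.\end{cases}
\end{equation}

\emph{The first two jobs of the items.} By~\eqref{eq:need}, $R(18h)\ge6h$ and $R(21h)\ge9h$, so
\begin{equation}\label{eq:force}
R(18h)+2R(21h)\ge24h.
\end{equation}
Consider an item of weight $w$, and let $c\le3w$ be the execution requirement of its second job. Its third job is not released before $30h$. Its contribution to the left-hand side of~\eqref{eq:force} is therefore
$$3(w+c),\qquad 2w+2(2w+c),\qquad\text{or}\qquad 9w,$$
according to whether its first job is early, late or large. This is at most $12w$, with equality only for (early, large) and (late, large). The weights add up to $2h$, so every item starts in one of these two ways, and~\eqref{eq:force} is an equality. In particular $R(21h)=9h$.

Let $F$ be the set of items which start with an early job, and $w(F)$ its weight. Then $9h=4w(F)+5(2h-w(F))$, so $w(F)=h$. The first jobs of the items thus request $3h$ in total.

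\emph{Rows.} Let $f_p$ be the weight of $F$ in the rows before $p$, for $1\le p\le P+1$. Then
$$R(15h+3A_p)=3h+3f_p,\qquad R(18h+3A_p)=6h+3(2A_p-f_p).$$
By~\eqref{eq:need}, the first equality gives $f_p\ge A_p$ and the second gives $f_p\le A_p$. So $F$ halves every row.

\emph{Columns.} An item of column $q$ releases its third job at $39h+3B_q$ if it is in $F$, and at $42h+3B_q$ otherwise. This job requires at most $3w$, and the fourth job comes after $45h$. Let $f'_q$ be the weight of $F$ in the columns before $q$, for $1\le q\le Q+1$. Then
$$R(39h+3B_q)\le9h+3f'_q,\qquad R(42h+3B_q)\le12h+3(2B_q-f'_q).$$
By~\eqref{eq:need}, $f'_q\ge B_q$ and $f'_q\le B_q$. So $F$ also halves every column.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider \ncgmf{} task sets with given priorities, implicit deadlines, at most three configurations per task and total utilization below $0.9$. Their \ftp{} schedulability on one preemptive processor is strongly coNP-hard. Furthermore, even if the parameters are written in unary, a test which is given $\eps$ and has speedup factor $1+\eps$ on these task sets
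\begin{itemize}
\item cannot run in time $(b/\eps)^{O(1)}$, unless $\mathrm{P}=\mathrm{NP}$;
\item cannot run in time $2^{o(1/\eps)}\cdot b^{O(1)}$, unless ETH fails.
\end{itemize}
\end{theorem}

\begin{proof}
Properties~\ref{prop:halving}, \ref{prop:yes} and~\ref{prop:no} turn a formula with $m$ clauses into a task set which is schedulable if and only if the formula is unsatisfiable. All its parameters are at most $45h=O(m)$, which proves strong coNP-hardness.

Now let $\eps=1/(90h)$. Multiply the execution requirements by $90h$, and the deadlines and separations by $90h+1$. The new task set is still in the stated class, its parameters are $O(m^2)$, and it behaves at speed $s$ as the old one does at speed $(1+\eps)s$. If the formula is unsatisfiable, it is schedulable at speed $1/(1+\eps)$ and must be accepted. If the formula is satisfiable, it is unschedulable at speed $1$ by Property~\ref{prop:yes}, and must be rejected. The test therefore decides satisfiability, with $1/\eps=O(m)$ and $b=m^{O(1)}$. The two running times would be $m^{O(1)}$ and $2^{o(m)}$, respectively.
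\end{proof}

\section{Open Questions and Conclusion}

On one preemptive processor, the \ftp{} schedulability of \ncgmf{} and Digraph tasks can be tested in polynomial time with any fixed speedup factor above $1$. Under ETH, the dependence of our test on the accuracy is optimal up to a squared logarithm in the exponent. Several questions remain.

\begin{itemize}
\item The exponents $\eps^{-1}\log^2(2/\eps)$ and $\eps^{-1}$ do not match. One logarithm comes from the number of instants $t_k$, and the other from the size of $\Gamma$. We do not know whether either is necessary.
\item Theorem~\ref{thm:main} is a complexity result: enumerating $\Gamma^d$ is far too slow in practice. It would be interesting to use Theorem~\ref{thm:shift} to prune an exact search such as the one in~\cite{refine}.
\item Theorem~\ref{thm:shift} and the addition of request vectors rely on the tasks being independent. Tasks which synchronize or share resources are not covered.
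\end{itemize}

\end{document}
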